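# Reactive Security at Polylogarithmic Total Cost in Acyclic Attack Graphs with Observed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who learns a system only by being attacked seems bound to pay for that ignorance, either as long as the attacks continue or once for every vulnerability. We show that neither is necessary when the attack graph is acyclic and each attack reveals the rewards of the vertices it visits. We work in the budget-allocation game of Barth et al., with attack surfaces at least one. Suppose that some proactive defense with budget $B$ holds every attack to a given target profit or return. We construct a reactive defender with the same budget who concedes only $B\,\mathrm{polylog}\,N$ beyond the target, in total, over an unbounded sequence of attacks. Here $N$ is a known bound on the size of the graph and on the ratio of the target profit to $B$. The attacker need not be rational. The defender runs in randomized polynomial time if vertices reveal their positions in a topological order. If only the total payoff of each attack is revealed, or if the graph is replaced by Horn clauses, every defender can be made to concede $\Omega(B\sqrt N)$.

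## 1 Introduction

An enterprise can find its weaknesses by auditing itself, or it can wait for attackers to point them out. Barth, Rubinstein, Sundararajan, Mitchell, Song, and Bartlett [5] turned this choice into a repeated game. A defender spreads a budget $B$ over the edges of an attack graph, an attacker picks a path, and the defender learns of an edge only after it has been used. They showed that a learning defender concedes about $B\sqrt{T\log|E|}$ more profit in $T$ rounds than the best fixed defense. They also showed that the $\sqrt T$ is unavoidable.

Their lower bound, however, uses a proactive defender who knows which attacks will occur. An audit supplies knowledge of the system, not of the future. We ask how much that knowledge is worth: what does a reactive defender lose, in total, relative to the guarantee available to a fully informed one? The bound of [5] gives an answer that grows with time. Re-optimizing the defense whenever a new edge appears, as in sequential interdiction [6], gives an answer that grows linearly with the size of the system. Either answer leaves an audit worth a great deal to a large enterprise.

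In our main result, we show that the loss can be independent of time and polylogarithmic in size. If a given target is achievable with full knowledge, then a polynomial-time reactive defender exceeds it by a total of $O(B\log^5N)$ over the entire game, where $N$ bounds the size of the instance. Thus at most $O(\epsilon^{-1}\log^5N)$ attacks ever exceed the target by $\epsilon B$. The defender achieves this with no extra budget, even if the attacker holds back most of the graph and reveals it at the worst moments. A defender who is not told a target can compete with the best one, at the cost of a further logarithmic factor in the horizon.

We make three assumptions beyond those of [5], apart from knowing $N$. First, the graph is acyclic, as it is when attackers accumulate privileges without giving them up [2]. Second, the post-mortem of an attack is *itemized*: it reports the reward of each vertex visited. Third, each vertex reveals a rank that increases along edges. The third assumption is needed only for running time. Without it we obtain $O(B\log^4N)$ by a strategy that we do not know how to compute efficiently.

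Itemization and the graph structure are both essential. A defender who sees only the total payoff of each attack can be forced to concede $\Omega(B\sqrt N)$. So can a defender of a Horn-clause system, even with itemized rewards. These settings all share the regret bound of [5], but against a fully informed defender they are exponentially far apart.

Our proof rests on the fact that a path has parts. A general-purpose learner treats an attack as one violated constraint. We cut the attack into pieces at every scale, give the pieces to different cutting-plane learners, and force those learners to agree on one defense. Attack after attack, the pieces supply progress proportional to the attacker's excess profit, rather than to its square.

**Organization.** Section 2 sets out the model, and Section 3 illustrates it. Section 4 gives the algorithm and the main theorems. Section 5 removes the known target and the ranks. Section 6 discusses earlier work, and Section 7 concludes. The appendices contain all proofs.

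## 2 Formal Model

**System.** A system is a finite directed acyclic graph $(V,E)$, possibly with parallel edges, and a start vertex $s$ from which every vertex is reachable. Each vertex has a *reward* $r(v)\ge0$, with $r(s)=0$. Each edge has an *attack surface* $w(e)$, measured in units such that $w(e)\ge1$. An *attack* is a path from $s$. We allow the empty path.

**Incentives and Cost.** A *defense* is a vector $d\ge0$ on $E$ with $\sum_ed(e)\le B$. For an attack $a$,
$$\operatorname{payoff}(a)=\sum_{v\in a}r(v),\qquad \operatorname{cost}(a,d)=\sum_{e\in a}\frac{d(e)}{w(e)}.$$
The attacker's *profit* is payoff minus cost. The *return-on-attack* (ROA) is payoff divided by cost.

**Proactive Security.** A proactive defender knows the system and fixes one defense. A profit target $\theta\ge 0$ is *achievable* if some defense $d^\star$ has $\operatorname{profit}(a,d^\star)\le\theta$ for every attack $a$. An ROA target $\rho>0$ is achievable if some $d^\star$ has $\operatorname{payoff}(a)\le\rho\operatorname{cost}(a,d^\star)$ for every $a$. The best achievable targets, $\theta^\star$ and $\rho^\star$, are the guarantees of the rational proactive defender of [5].

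**Objective.** Write $x_+=\max\{x,0\}$. The *excess* of defenses $d_t$ against attacks $a_t$ is
$$\sum_t\big(\operatorname{profit}(a_t,d_t)-\theta\big)_+.$$
A round in which the attacker does badly earns the defender no credit. When $\theta=0$, the excess is the sum of the profits of all profitable attacks.

**Size and Ranks.** Throughout, $N$ is a power of two, known to the defender, with
$$N\ge\max\{64,\ |V|+1,\ |E|,\ 1+\theta/B\}.$$
The last term is omitted for ROA targets. A system is *ranked* if each vertex has a rank in $\{0,\dots,N-2\}$, the rank of $s$ is $0$, and ranks strictly increase along edges. The number of privileges held in a state is a natural rank.

## 3 Case Studies

Two examples show what a reactive defender has to accomplish.

**Perimeter Defense.** A chain of $n$ edges with unit surfaces leads to a vault of reward $B$. All but one of these edges have a hidden bypass. A proactive defender puts the whole budget on the remaining edge and holds profit to zero.

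A reactive defender who stakes everything on one plausible edge can be wrong $n-1$ times. It is better to spread the budget evenly over the edges that no attack has avoided. An attack then profits in proportion to the fraction of candidates it eliminates, so the excess after the first attack is at most $B\ln n$. This is a form of the halving algorithm [12]. It works because the right defense comes from a short list.

**Defense in Depth.** Now let the attacker walk down a corridor with $n$ optional detours. All surfaces are one, and the rewards on the detours sum to $B$. The proactive defender matches each reward with an equal investment. This defense has $n$ arbitrary real entries, and there is no short list to halve. Itemized reports make this example easy, because each detour can be handled separately. We will see that it is hard without them.

A general graph mixes the two cases. Its optimal defense can be concentrated in some places and spread thinly in others, and the defender does not know which is which.

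## 4 Reactive Security

**Repeated Game.** In each round $t=1,2,\dots$:

1. The defender chooses a defense $d_t$ that vanishes on edges not yet revealed.
2. The attacker sees $d_t$ and chooses any attack $a_t$.
3. The defender sees the edges of $a_t$, their surfaces, and the rewards and ranks of its vertices.

**Defender Knowledge.** Initially the defender knows only $s$, $B$, $N$, and the target. The attacker knows the system, the defender's strategy, and all of the defender's past coin tosses.

**Algorithm.** We take $B=1$, which is a matter of rescaling. Add a sink $z$ of reward $0$ and rank $N-1$, and end every attack with an undefended *free edge* to $z$. Number the vertices $1,\dots,N$ in order of discovery, starting with $s$ and $z$. This lets the defender keep data for vertices it has not yet met.

The defender learns an *allowance* $\pi\in Q=[0,N]^N$. The entry $\pi(v)$ is the further profit that an attacker at $v$ can be permitted. For an edge $e=(u,v)$, put
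$$g_e(\pi)=r(v)+\pi(v)-\pi(u).$$
This is the cost that $e$ must impose. If $F$ is the set of revealed edges, the affordable allowances form the polytope
$$C(F)=\Big\{\pi\in Q:\ \pi(s)=\theta,\ \pi(z)=0,\ \sum_{e\in F}w(e)\,g_e(\pi)_+\le1\Big\}.$$
For a subpath $I$, write $g_I=\sum_{e\in I}g_e$. The sum telescopes, so $g_I(\pi)$ depends on $\pi$ only at the two ends of $I$.

Learning all $N$ coordinates precisely would cost too much. We learn only a sample of them at each precision. Set
$$L=\log_2N,\qquad \eta_i=2^{-i}\ \ (0\le i\le2L),\qquad K=6L,\qquad J=N^6.$$
Each vertex has a *weight* $m(v)$, initially $1/N$. We draw once a table of independent entries $U_{c,v}$, uniform on $\{1/N,2/N,\dots,1\}$, for each *copy* $c\le J$ and each vertex $v$. A vertex is a level-$i$ *marker* of copy $c$ if
$$U_{c,v}\le Km(v)/\eta_i.$$
The vertices $s$ and $z$ are always markers. The level-$i$ markers cut an attack into subpaths, called its level-$i$ *gaps*. A level-$i$ gap is *light* if its interior vertices have total weight at most $\eta_i$.

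A *window* is a dyadic interval of $\{0,\dots,N-1\}$ with at least two elements. The window of a gap is the smallest one containing the ranks of both its ends. For each copy $c$, level $i$, and window $W$ there is a *block* $b=(c,i,W)$, with importance $\omega_b=\eta_i/J$. Let $V_b$ be the set of discovered level-$i$ markers of copy $c$ whose ranks lie in $W$. The block holds a positive log-concave function $f_b$ on $Q$ that depends only on the coordinates in $V_b$. Let $\mu_b$ be the centroid of the density proportional to $f_b$.

The remaining parameters are $\varepsilon=1/(8N^2)$, $\lambda=2\varepsilon/(N^4J)$, and $\gamma=1/(c_0L^4)$, where $c_0$ is an absolute constant fixed in the proof.

> **Algorithm 1.** A reactive defense for ranked systems.
>
> Start with $F=\emptyset$ and every $f_b\equiv1$. In each round:
>
> 1. *Agree.* (Skip this step if the previous attack revealed no edge.) Compute estimates $\hat\mu_b$ within $\varepsilon/2$ of $\mu_b$ in every coordinate. Find $\pi\in C(F)$ minimizing $\max_b\max_{v\in V_b}|\hat\mu_b(v)-\pi(v)|$, with $\pi(v)=N/2$ at undiscovered vertices. If the minimum exceeds $\varepsilon$, linear programming duality gives vectors $u_b$, supported on $V_b$, such that $\sum_b\|u_b\|_1\le1$ and
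> $$\sum_b\langle u_b,\hat\mu_b-\pi'\rangle>\varepsilon\quad\text{for all }\pi'\in C(F).$$
> In that case *tilt*: multiply each $f_b(y)$ by $\exp(-\lambda\langle u_b,y\rangle/\omega_b)$ and repeat this step.
> 2. *Defend.* Play $d(e)=w(e)\,g_e(\pi)_+$ on $F$ and zero elsewhere. Observe the attack. The *shortfall* of a subpath $I$ is $\delta(I)=g_I(\pi)-\operatorname{cost}(I,d)$.
> 3. *Record.* For every copy $c$ and level $i$, record each light level-$i$ gap $I$ with $\delta(I)>\eta_i$. To record $I$, multiply $f_b(y)$ by $\exp(-g_I(y)_+/\eta_i)$, where $b=(c,i,W)$ and $W$ is the window of $I$.
> 4. *Reweight.* Let $J\Delta(v)$ be the number of gaps just recorded, over all copies and levels, that have $v$ in their interior. Multiply $m(v)$ by $1+\gamma\Delta(v)$. Add the attack's edges, other than the free edge, to $F$.

Step 3 asks the allowance to need no defense inside a recorded gap. This request is wrong when the proactive defender invests there, so we impose it softly. Step 4 limits the harm: a vertex that keeps falling inside recorded gaps gains weight until it becomes a marker.

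**Theorems.** Our main result bounds the excess over the whole game.

**Theorem 1.** *The total price of reacting is polylogarithmic. Formally, let the system be acyclic and ranked, let rewards be itemized, and let the given target $\theta$ be achievable. With probability at least $1-2^{-N}$, against any attacker, Algorithm 1 satisfies*
$$\sum_{t=1}^{\infty}\big(\operatorname{profit}(a_t,d_t)-\theta\big)_+=O(B\log^5N),$$
*and each round takes time polynomial in $N$ and the bit length of the data.*

**Remark 2.** One attack can already have excess $B$. Theorem 1 says that complete advance knowledge of the system is worth no more than polylogarithmically many such attacks. We have not optimized the exponent, and the polynomial in the running time is large.

**Theorem 3.** *The same holds for return-on-attack. Formally, let the system be acyclic and ranked, let rewards be itemized, and let the given ROA target $\rho$ be achievable. Run Algorithm 1 with rewards divided by $\rho$ and with $\theta=0$. With probability at least $1-2^{-N}$, for every $T$,*
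$$\sum_{t\le T}\operatorname{payoff}(a_t)\le\rho\Big(\sum_{t\le T}\operatorname{cost}(a_t,d_t)+O(B\log^5N)\Big).$$

**Lower Bounds.** In the Horn model of [5], clauses take the place of edges and an attack is a proof. The attacker pays for the clauses used and collects the rewards of the propositions proved. There $N$ bounds the numbers of clauses and propositions.

**Theorem 4.** *Some dependence on $N$ is necessary, and it becomes polynomial without itemization or without paths. Formally, in each setting below and for every randomized reactive strategy, there is a system with unit surfaces in which $\theta=0$ is achievable, and an attack sequence whose expected excess is:*

1. *$\Omega(B\log N)$, for ranked graphs with itemized rewards;*
2. *$\Omega(B\sqrt N)$, for ranked graphs when only each attack's total payoff is revealed, even if the graph is known in advance;*
3. *$\Omega(B\sqrt N)$, for Horn systems with itemized rewards.*

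## 5 Generalizations

**Unknown Targets.** A defender need not know what an audit would have achieved. It can aim slightly above the best target for the revealed system, and restart when that target proves impossible.

**Theorem 5.** *Reactive defense competes with the rational proactive defender without being told a target. Formally, for acyclic ranked systems with itemized rewards, there is a polynomial-time strategy for each objective that, with probability at least $1-2^{-N}$, satisfies the following for every $T$.*

1. *If $\theta^\star\le(N-1)B$, then*
$$\sum_{t\le T}\operatorname{profit}(a_t,d_t)\le T\theta^\star+O\big(B\log^5N\,\log(T+1)\big).$$
2. *If nonzero rewards are at least $1$ and the total payoff $P$ of the first $T$ attacks is positive, then*
$$\sum_{t\le T}\operatorname{cost}(a_t,d_t)\ge P/\rho^\star-O\big(B\log^5N\,\log(P+1)\big).$$

**Remark 6.** Suppose that one vertex has reward $1$, all others have reward $0$, and every attack reaches that vertex. Then $\rho^\star=k/B$, where $k$ is the least total surface of a cut. The cumulative ROA is at most $(1+\alpha)\rho^\star$ once $T/\log (T+1)$ exceeds a constant times $(1+\alpha^{-1})k\log^5N$. Up to logarithms, this convergence time is linear in $\alpha^{-1}$. Against the prescient benchmark of [5] it must be quadratic.

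**Unknown Ranks.** The order of the vertices can be learned along with the defense, if we ignore running time.

**Theorem 7.** *Ranks are not needed for a polylogarithmic bound. Formally, for acyclic systems with itemized rewards and a given achievable target $\theta$, there is a deterministic reactive strategy that uses no ranks and has total excess $O(B\log^4N)$ against every attacker.*

## 6 Related Work

Barth et al. [5] introduce the game. Their algorithm needs neither rewards nor acyclicity, and it competes with the best defense in hindsight. Our guarantees use more feedback and a different benchmark, so they complement that result. Balcan et al. [4] give no-regret algorithms for Stackelberg security games with changing attackers. Tan et al. [16] compute defenses for series-parallel attack graphs that are known to the defender.

Borrero, Prokopyev, and Sauré [6] study feedback closest to ours. Their interdictor blocks $k$ arcs, learns arcs and costs from a greedy evader's paths, and has finite regret. Ketkov and Prokopyev [10] let the evader be strategic. In our continuous model, re-optimizing on the revealed graph gives excess at most $B|E|$, and Section 3 shows that it can be this bad up to a constant. We know of no earlier bound polylogarithmic in the size of the graph that is also independent of the horizon. Describing a continuous defense by vertex potentials goes back to Fulkerson and Harding [9].

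Klein and Young [11] prove $\epsilon^{-2}$ lower bounds for packing and covering algorithms that generate one constraint at a time. Parts 2 and 3 of Theorem 4 are in the same spirit. Theorem 1 avoids this behavior by using the parts of each generated path.

Several of our tools are borrowed. Paes Leme, Podimata, and Schneider [15] use soft updates of log-concave densities to obtain regret $O(C+n\log T)$ for convex optimization in dimension $n$ with corruption $C$. Liu, Paes Leme, and Schneider [13] use potentials at many scales to remove dependence on the horizon. Dong et al. [8] couple separate cutting-plane searches on small blocks of variables. The bounds in these works are at least linear in the dimension. Sampling from multiplicatively updated weights follows Clarkson [7] and online set cover [1]. What we add is the multiscale decomposition of attacks into gaps, and its combination with these tools to replace the dimension by a polylogarithm.

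## 7 Conclusions

In an acyclic attack graph with itemized rewards, a reactive defender can meet any given achievable target at a total cost polylogarithmic in the size of the instance. Within this model, the results suggest two lessons.

- Record where an attacker gained value, and not only how much. Itemization can reduce the price of reacting exponentially.
- Distinguish attacks that chain steps from attacks that combine prerequisites. Advance knowledge can be worth much more against the latter.

Like [5], we assume that the budget can be moved freely and that no single attack is fatal. We leave open whether polylogarithmic bounds hold for graphs with cycles, whether ranks can be dropped in polynomial time, and whether a rational attacker's choices can substitute for itemized rewards.

## A Proofs

We first charge the excess to recorded gaps. Next we bound the recorded gaps by a potential argument, which proves the main theorems. We then remove the target and the ranks. Throughout, $B=1$.

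We use two published facts.

- *Grünbaum's inequality* [14]. A closed halfspace containing the centroid of a log-concave probability density has mass at least $1/e$.
- *Centroid estimation* [3, 14]. Suppose $\ln f$ is concave, $\Lambda$-Lipschitz on $Q$, and computable in polynomial time. Then the centroid of $f$ can be estimated within $\varepsilon/2$ in each coordinate, with failure probability $\zeta$, in time polynomial in $N$, $\Lambda$, $1/\varepsilon$, and $\log(1/\zeta)$.

We make the $j$th estimate with fresh coins and $\zeta=2^{-N-2}j^{-2}$. All estimates are then accurate with probability at least $1-2^{-N-1}$, and we assume that they are.

**Allowances.** Fix a defense $d^\star$ that achieves $\theta$. Put $x^\star(e)=d^\star(e)/w(e)$, with $x^\star=0$ on free edges, and write $x^\star(I)=\sum_{e\in I}x^\star(e)$. Note that $\sum_ex^\star(e)\le1$.

**Lemma 8.** *There is a point $\pi^\star\in C(E)$ with $g_I(\pi^\star)\le x^\star(I)$ for every subpath $I$. In each round of Algorithm 1, previously revealed edges and the free edge have shortfall at most $0$, and*
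$$\delta(a)=\operatorname{profit}(a,d)-\theta\le1.$$

*Proof.* For $v\in V$, let $\pi^\star(v)$ be $\theta$ minus the largest profit under $d^\star$ of an attack ending at $v$. Set the other coordinates to zero. Then $\pi^\star(s)=\theta$ and $0\le\pi^\star\le\theta+1\le N$.

Because the graph is acyclic, an attack ending at $u$ can be extended by any edge $e=(u,v)$. Hence $g_e(\pi^\star)\le x^\star(e)$. A free edge from $u$ has $g_e(\pi)=-\pi(u)\le0$ for every $\pi$ with $\pi(z)=0$. This proves the first claim and the claim about free edges.

An edge of $F$ costs $g_e(\pi)_+$, so its shortfall is at most $0$. Telescoping gives $g_a(\pi)=\operatorname{payoff}(a)-\theta$, and this is at most $\operatorname{cost}(a,d^\star)\le1$. ∎

In particular, every recorded gap contains a newly revealed edge. A round that reveals no edge has no excess and changes nothing. Over the whole game, at most $N$ gaps are recorded for each copy and level.

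**From Excess to Gaps.** The next lemma finds the excess of an attack at some combination of scales, even when shortfalls of opposite signs cancel.

**Lemma 9.** *Fix a round and a copy. Let $h_i$ be the number of level-$i$ gaps with $\delta(I)>\eta_i$, and let $k$ be the number of newly revealed edges. Then*
$$\delta(a)_+\le2\sum_{i=0}^{2L}\eta_ih_i+k/N^2.$$

*Proof.* Regard the whole attack as a gap of level $-1$, with $\eta_{-1}=2$. For a level-$i$ gap put $\varphi(I)=\min\{\delta(I)_+,\eta_i\}$. By Lemma 8, $\varphi(a)=\delta(a)_+$.

Markers are nested, so a level-$i$ gap $I$ is a union of level-$(i+1)$ gaps, which we call its children. If some child has shortfall above $\eta_{i+1}$, then $\varphi(I)\le2\eta_{i+1}$, and we charge that child. Otherwise,
$$\varphi(I)\le\sum_{I'}\delta(I')_+=\sum_{I'}\varphi(I'),$$
where the sums run over the children, and we recurse.

At level $2L$ every vertex is a marker, so gaps are single edges. Such a gap has $\varphi\le N^{-2}$, and $\varphi=0$ unless the edge is new. ∎

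The algorithm records only light gaps. We use many copies so that no attack can avoid the markers of most of them.

**Lemma 10.** *With probability at least $1-2^{-N-1}$, the table has the following properties for all weights $m\ge1/N$.*

1. *Each vertex $v\ne s,z$ is a level-$i$ marker in at most a fraction $4Km(v)/\eta_i$ of the copies.*
2. *For every attack, at least half of the copies have only light gaps.*

*Proof.* Let $\mathcal P$ be the set of powers of two in $[1/N,1]$. We require two conditions of the table.

(a) For each $v$ and each $p\in\mathcal P$, at most $2pJ$ copies have $U_{c,v}\le p$.

(b) For each vector $p\in(\mathcal P\cup\{0\})^N$ with $\sum_vp(v)\ge K/2$, at most $J/N^2$ copies have $U_{c,v}>p(v)$ for all $v$.

A single copy has the property in (b) with probability at most $e^{-K/2}\le N^{-3}$. By Hoeffding's inequality, each requirement fails with probability at most $\exp(-J/(2N^4))=e^{-N^2/2}$. There are at most $2N^N$ requirements, so the stated probability follows from $N\ge64$.

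Put $q(v)=Km(v)/\eta_i\ge1/N$. Part 1 is trivial if $q(v)\ge1$. Otherwise it follows from (a) by rounding $q(v)$ up to a power of two.

For part 2, consider a run of consecutive vertices of the attack with total weight above $\eta_i$. If some $q(v)\ge1$ on the run, the run contains a marker in every copy. Otherwise, round $q$ down to powers of two on the run and set it to zero elsewhere. By (b), at most $J/N^2$ copies have no marker on the run.

The interior of a gap that is not light contains a shortest such run with a given first vertex. There are at most $N(2L+1)\le N^2/2$ of these shortest runs over all levels. ∎

Assume from now on that the table has these properties. At any moment of the game, define
$$S=\frac1J\sum_I\eta(I),\qquad X=\frac1J\sum_Ix^\star(I),\qquad D=\sum_b\omega_b|V_b|.$$
The first two sums run over all gaps recorded so far, counted once for each copy and level that records them, and $\eta(I)=\eta_i$ for a gap of level $i$.

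In a copy with only light gaps, every gap counted in Lemma 9 is recorded. Average that lemma over these copies and sum over rounds. After every round we obtain
$$\text{excess so far}\ \le\ 4S+1/N.\tag{1}$$

**Counting Recorded Gaps.** Let $Z_b$ be the average of $f_b$ over $Q$, and put
$$\Psi=\sum_b\omega_b\ln\frac{Z_b}{f_b(\pi^\star)}.$$
Initially $\Psi=0$.

**Lemma 11.** *The total number of tilts is $N^{O(1)}$. There is an absolute constant $c_1\ge1$, independent of $\gamma$, such that at all times*
$$S/7\le X+c_1LD.$$

*Proof.* Consider first a recorded gap $I$ of level $i$, assigned to block $b$. Its two ends have ranks in opposite halves of its window. Distinct gaps of one copy and level span rank intervals with disjoint interiors, so they have distinct windows. Thus $b$ receives no other gap in this round, and $\mu_b$ is still the centroid from the end of Step 1.

At each end $v$ of $I$, we have $|\mu_b(v)-\pi(v)|\le\eta_i/4$. If $v$ was discovered before this round, then $v\in V_b$ and the difference is at most $3\varepsilon/2$. If $v$ is new, then $f_b$ does not yet depend on $v$ and both values are $N/2$. Since $g_I(\pi)\ge\delta(I)>\eta_i$, it follows that $g_I(\mu_b)>\eta_i/2$.

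By Grünbaum's inequality, $g_I\ge\eta_i/2$ on at least a $1/e$ fraction of the mass of $f_b$. Recording $I$ therefore multiplies $Z_b$ by at most
$$1-(1-e^{-1/2})/e<e^{-1/7}.$$
By Lemma 8, it multiplies $f_b(\pi^\star)$ by at least $\exp(-x^\star(I)/\eta_i)$. So $\Psi$ changes by at most $(x^\star(I)-\eta_i/7)/J$.

Consider next a tilt. Since $\pi^\star\in C(F)$ and the estimates are accurate,
$$\sum_b\langle u_b,\mu_b-\pi^\star\rangle\ge\varepsilon/2.$$
The function $\langle u_b,y\rangle$ ranges over an interval of length at most $N\|u_b\|_1$, and $\omega_b\ge1/(N^2J)$. By Hoeffding's lemma, the change in $\Psi$ is at most
$$-\lambda\sum_b\langle u_b,\mu_b-\pi^\star\rangle+\sum_b\frac{\lambda^2N^2\|u_b\|_1^2}{8\omega_b}\le-\frac{\lambda\varepsilon}2+\frac{\lambda^2N^4J}8=-\frac{\lambda\varepsilon}4.$$
After $n$ tilts, then, $\Psi\le X-S/7-n\lambda\varepsilon/4$.

For a lower bound, note that $\ln f_b$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda=2N^3+n$. Indeed, each of its at most $N$ recorded gaps contributes at most $2N^2$, and each tilt contributes at most $1$. In the coordinates $V_b$, take a box inside the cube with side $1/\Lambda$ and a corner at $\pi^\star$. On this box $f_b\ge f_b(\pi^\star)/e$. Hence
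$$\ln\big(Z_b/f_b(\pi^\star)\big)\ge-|V_b|\ln(eN\Lambda).$$
This also holds when $V_b$ is empty, because $f_b$ is then constant. Combining the two bounds gives
$$S/7+n\lambda\varepsilon/4\le X+D\ln\big(eN(2N^3+n)\big).\tag{2}$$

Whatever the weights are, $X\le N(2L+1)$. Also $D\le2NL$, because each rank lies in $L$ windows. Since $1/(\lambda\varepsilon)=N^{O(1)}$, inequality (2) forces $n=N^{O(1)}$. The logarithm in (2) is therefore at most $c_1L$. ∎

It remains to bound $X$ and $D$. The rate $\gamma$ trades one against the other.

**Lemma 12.** *If $\gamma\le1/(3L)$, then $X\le11L/\gamma$ and $D\le76L^3(1+\gamma S)$.*

*Proof.* Let $M=\sum_vm(v)$, which starts at $1$. A recorded gap is light, so it adds at most $\gamma\eta(I)/J$ to $M$. Hence $M\le1+\gamma S$. By Lemma 10,
$$D\le L\sum_i\eta_i\big(2+4KM/\eta_i\big)\le4L+72L^3M\le76L^3(1+\gamma S).$$

At most $N$ gaps are recorded per copy and level, so $S\le2N$ and $M\le3N$. No weight therefore grows by a factor of more than $3N^2$. In each round $\gamma\Delta(v)\le\gamma(2L+1)\le1$, so $\ln(1+\gamma\Delta(v))\ge\gamma\Delta(v)/2$. Summing over rounds gives, for every vertex $v$,
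$$\sum_t\Delta_t(v)\le(2/\gamma)\ln(3N^2)\le4L/\gamma.$$

In a gap with at least two edges, every edge meets an interior vertex. Such gaps contribute to $X$ at most
$$\sum_v\Big(\sum_t\Delta_t(v)\Big)\sum_{e\ni v}x^\star(e)\le8L/\gamma.$$
A single edge can be a recorded gap only in the round that reveals it. Such gaps contribute at most $(2L+1)\sum_ex^\star(e)\le3L/\gamma$. ∎

*Proof of Theorem 1.* Lemmas 11 and 12 give
$$S/7\le11L/\gamma+76c_1L^4(1+\gamma S).$$
Choose $c_0\ge1064c_1$. The coefficient of $S$ on the right is then at most $1/14$, so $S=O(L^5)$ at all times. Inequality (1) gives the bound on the excess.

There are polynomially many blocks and tilts, and every $\ln f_b$ is concave with a polynomial Lipschitz constant. Each pass through Step 1 thus needs polynomially many centroid estimates and one linear program of polynomial size. The table and the estimates together fail with probability at most $2^{-N}$. ∎

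*Proof of Theorem 3.* After dividing rewards by $\rho$, the profit target $0$ is achievable. Apply Theorem 1, drop the positive parts, and multiply by $\rho$. ∎

**Unknown Targets.** Each restart has a cost. But a restart shows that the true target is higher than the revealed system had suggested, and this gives the defender credit for all earlier rounds.

*Proof of Theorem 5.* We treat both objectives together. For profit, put $p(a)=1$ and $q(a)=\operatorname{payoff}(a)$. For ROA, put $p(a)=\operatorname{payoff}(a)$ and $q(a)=0$. Call a number $\ell$ *feasible* if some defense has
$$q(a)-\operatorname{cost}(a,d)\le\ell\,p(a)\quad\text{for all attacks }a.$$
The least feasible number $\ell^\star$ is $\theta^\star$ for profit and $-1/\rho^\star$ for ROA. Theorems 1 and 3 give a strategy for any feasible $\ell$, whose total excess over these inequalities is at most $R-1$ for some $R=O(L^5)$. For ROA with $\ell\ge0$, the zero defense suffices.

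Let $p_t=p(a_t)$ and $P_t=\sum_{u\le t}p_u$. Play zero through the first round $t_0$ with $P_{t_0}>0$. Earlier rounds contribute nothing. For $t\ge t_0$, let $\ell_t$ be the least feasible number for the system revealed through round $t$. It can be computed by a linear program in the allowance and the defense. The sequence $\ell_t$ is nondecreasing and at most $\ell^\star$.

Divide later play into phases. A phase beginning after round $\tau$ runs a fresh instance of the strategy, aiming at $\ell_\tau+R/P_\tau$. For profit, we cap this aim at $N-1$. The phase ends after the first round $t$ in which $\ell_t$ exceeds the aim (a *failure*) or $P_t\ge2P_\tau$. A capped phase cannot fail. All phases share one table and one count of centroid estimates. Regard round $t_0$ as a phase of its own.

We claim that
$$q(a_t)-\operatorname{cost}(a_t,d_t)\le\ell_tp_t+2Rp_t/P_t+\xi_t,\tag{3}$$
where the $\xi_t\ge0$ sum to at most $R$ in each phase. Before the last round of a phase, the aim is feasible for the revealed system and is at most $\ell_t+2R/P_t$. Those rounds therefore need a total of at most $R-1$. In the last round, $q(a_t)-\ell_tp_t\le1$, because $\ell_t$ is feasible for a system containing $a_t$ and no attack costs more than $1$.

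A failed phase beginning after round $\tau$ raises $\ell_t$ by more than $R/P_\tau$. This increase comes after rounds whose $p_t$ sum to $P_\tau$. If $k$ phases fail by time $T$, then
$$\sum_{t=t_0}^T(\ell^\star-\ell_t)p_t\ge kR.$$
Since $P_{t_0}\ge1$, there are at most $k+\log_2P_T+2$ phases, and $\sum_{t=t_0}^Tp_t/P_t\le1+\ln P_T$. Summing (3), the terms $kR$ cancel:
$$\sum_{t\le T}\big(q(a_t)-\operatorname{cost}(a_t,d_t)\big)\le\ell^\star P_T+2R(1+\ln P_T)+R(\log_2P_T+2).$$
This is the claim for both objectives. ∎

**Unknown Ranks.** We now make the order part of the hypothesis, and replace the log-concave functions by entropies of local descriptions. A wrong order is refuted in the same way as a wrong allowance.

*Proof of Theorem 7.* Subdivide each edge by a vertex of reward zero that carries the edge's surface and defense. Give the other vertices surface $\infty$. Double $N$ to make room, number vertices in order of discovery, and call the resulting edges *arcs*. We keep the sink $z$, the scales $\eta_i$, and the windows.

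*Hypotheses.* A hypothesis $h=(\tau,\pi,d)$ consists of:

- a bijection $\tau$ from the $N$ vertices to $\{0,\dots,N-1\}$, with $s$ first and $z$ last;
- an allowance $\pi\in Q$ with $\pi(s)=\theta$ and $\pi(z)=0$;
- a vector $d\ge0$ on the vertices, with sum at most $1$.

The shortfall of an arc $(u,v)$ under $h$ is $r(v)+\pi(v)-\pi(u)-d(u)/w(u)$. The hypothesis *fits* the arc if $\tau(u)<\tau(v)$ and this shortfall is at most $0$. Free arcs always fit. Let $H_t$ be the set of hypotheses fitting all arcs revealed through round $t$. These sets are nested. They are nonempty by Lemma 8, where each subdividing vertex takes the allowance of its tail.

*Patterns.* Given $h$, draw independent uniform variables $U_v\in[0,1]$. Call $v$ a level-$i$ marker if $U_v\le12Ld(v)/\eta_i$, or if $v\in\{s,z\}$. The *pattern* $Y_{i,W}$ lists the level-$i$ markers with $\tau(v)\in W$. For each it gives $\tau(v)$, together with $\pi(v)$ and $d(v)$ rounded down to multiples of $\eta_i/8$.

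A finitely supported distribution on hypotheses determines a *state*: the laws of all the patterns, and the mean allocation $\bar d$. Let $\mathcal K_t$ be the closure of the set of states of distributions on $H_t$. These sets are compact, convex, and nested. Each estimate on probabilities or profits below is linear in the state, so it extends to the closure.

*Strategy.* Let $\mathrm H$ denote entropy. After round $t$, choose a state $\sigma_t\in\mathcal K_t$ that maximizes
$$\Phi_t=\sum_{i,W}\eta_i\,\mathrm H(Y_{i,W})+\sum_v\mathrm H\big(\mathrm{Bernoulli}(\bar d(v))\big)-\sum_{v\text{ discovered}}\bar d(v).$$
In the next round, play its mean allocation $\bar d_t$ on the revealed edges.

A vertex's entry in a pattern has $N^{O(1)}$ possible values. If the entry is present with probability $p$, its entropy is $O(L)(p+N^{-2})$. At level $i$ these probabilities sum, over vertices and windows, to at most $L(2+12L/\eta_i)$. The Bernoulli entropies sum to $O(L)$. By subadditivity of entropy, $-1\le\Phi_t\le O(L^4)$.

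Let $D_t$ be the sum of the relative entropies $\mathrm{KL}(\text{law under }\sigma_t\,\|\,\text{law under }\sigma_{t-1})$ of the patterns and Bernoulli variables, with the same coefficients as in $\Phi_t$. Let $\nu_t$ be the sum of $\bar d_t(v)$ over the vertices discovered in round $t$. First-order optimality of $\sigma_{t-1}$, and $\sigma_t\in\mathcal K_{t-1}$, give
$$\Phi_{t-1}(\sigma_{t-1})-\Phi_t(\sigma_t)\ge D_t+\nu_t.$$
Therefore
$$\sum_t(D_t+\nu_t)=O(L^4).\tag{4}$$

*Refutation.* Fix the attack $a_t$. For a subpath $I$ from $u$ to $v$, let $G(I)$ be its shortfall under $h$ plus the cost that $h$ places on its interior vertices. By telescoping, $G(I)$ depends on $h$ only through $\pi(u)$, $\pi(v)$, and $d(u)$. Let $\hat G(I)$ be the same expression computed from the rounded values in a level-$i$ pattern, so that $|\hat G-G|\le\eta_i/4$.

List, in path order, the vertices of $a_t$ that appear in a pattern. The pattern is *refuted* if $\tau$ does not increase along this list, or if two consecutive entries bound a subpath with $\hat G>3\eta_i/4$.

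Under a hypothesis in $H_t$, the first event is impossible. In the second event, the interior vertices have $\tau$-values in the window, so none of them is a marker. Yet their allocations sum to more than $\eta_i/2$. A union bound over subpaths shows that, under $\sigma_t$, each pattern is refuted with probability at most $N^2e^{-6L}\le N^{-4}$.

For an arbitrary hypothesis and an arbitrary draw of markers, we claim that
$$\operatorname{profit}(a_t,d)-\theta\le2\sum_{i,W}\eta_i\,\mathbf 1[Y_{i,W}\text{ is refuted}]+1/N.\tag{5}$$
The left side is the shortfall of the whole attack, and it is at most $1$. We repeat the recursion of Lemma 9, starting from the whole attack at level $-1$. Let $I$ be a subpath reached at level $i<2L$, and let $W$ be the smallest window containing the $\tau$-values of its ends. List the level-$(i+1)$ markers on $I$, including its ends, whose $\tau$-values lie in $W$.

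- If $\tau$ does not increase along the list, then $Y_{i+1,W}$ is refuted. Charge $\varphi(I)\le2\eta_{i+1}$ to it and stop.
- Otherwise the list cuts $I$ into children. Suppose a child has shortfall above $\eta_{i+1}$. Its window $W'$ is contained in $W$, so its ends are consecutive among the attack's vertices in $Y_{i+1,W'}$. That pattern is refuted. Charge $\varphi(I)\le2\eta_{i+1}$ to it and stop.
- Otherwise $\varphi(I)$ is at most the sum of $\varphi$ over the children, and we recurse.

The subpaths reached at one level span $\tau$-intervals with disjoint interiors. The midpoint of a charged window lies inside the interval of the subpath that charges it. So no pattern is charged twice. At most $N$ subpaths reach level $2L$, each with $\varphi\le N^{-2}$. This proves (5).

*Summation.* For laws $P,P'$ and an event $A$, the variational formula for relative entropy, applied to $-\mathbf 1_A$, gives
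$$\mathrm{KL}(P'\|P)\ge(1-1/e)P(A)-P'(A).$$
Hence $P(A)\le2\,\mathrm{KL}(P'\|P)+2P'(A)$.

Average (5) under $\sigma_{t-1}$, and apply this inequality to each refutation event. The defense actually played omits the mass $\bar d_{t-1}(v)$ on newly discovered vertices. Bound that mass by applying the same inequality to their Bernoulli variables. The excess in round $t$ is then at most
$$4D_t+2\nu_t+2/N.$$
If the round reveals no edge, every hypothesis in $H_{t-1}$ fits the attack and there is no excess. At most $N$ rounds reveal an edge, so (4) completes the proof. ∎

## B Lower Bounds

We prove Theorem 4 with $B=1$. In each case we choose the system and the attack sequence at random in advance, and bound the expected excess. For each strategy, some outcome is then at least as bad.

**Itemized Graphs.** Take a chain of $n=N/4$ edges, a start vertex, and a goal of reward $1$. Let $I_0$ be the whole chain. For $1\le t\le\log_2n$, let $I_t$ be a uniformly random half of $I_{t-1}$. For each $t\ge0$, add a fresh edge from $s$ to the start of $I_t$ and a fresh edge from the end of $I_t$ to the goal. Attack $t$ follows these two edges and $I_t$. Rank the vertices in their order along the chain, with $s$ first and the goal last.

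Every path to the goal uses the single edge in the last interval, so $\theta=0$ is achievable. For $t\ge1$, the fresh edges are undefended, and $I_t$ carries at most half of the budget in expectation. The expected excess is at least $\tfrac12\log_2n$. This proves part 1.

**A Hard Family of Sets.** Let $T=N/8$. Let $Y\subset\{\pm1\}^T$ consist of the rows of a Hadamard matrix of order $T$ and their negatives. For uniform $y\in Y$, the coordinates are uncorrelated and all moments of odd degree vanish. Draw independent uniform signs $\sigma_1,\dots,\sigma_T$, and put
$$A_t=\{y\in Y:y_t=\sigma_t\},\qquad Z(y)=\frac1{\sqrt T}\sum_t\sigma_ty_t,\qquad d^\star(y)=\frac{(1+Z(y))^2}{2|Y|}.$$
Averaging over $y$, we have $\mathbb E(1+Z)^2=2$ and $\mathbb E[\sigma_ty_t(1+Z)^2]=2/\sqrt T$. So $d^\star$ has total mass $1$, and for every $t$ and every choice of signs,
$$d^\star(A_t)=\frac12+\frac1{2\sqrt T}.\tag{6}$$

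**Total Payoffs Only.** Build a corridor with one stage for each $y\in Y$. Each stage can be crossed by a direct edge, or by a two-edge detour through a vertex of reward $d^\star(y)$. The graph and its natural ranks do not depend on the signs. Placing $d^\star(y)$ on the first edge of each detour makes every profit zero.

Attack $t$ crosses the corridor and takes exactly the detours in $A_t$. By (6), its total payoff does not depend on the signs. The defender therefore knows nothing about $\sigma_t$ before round $t$. The two possible attacks in that round are edge-disjoint, so the expected cost is at most $1/2$. The expected excess over $T$ rounds is at least $\sqrt T/2$. This proves part 2.

**Horn Clauses.** For each $y\in Y$, take a proposition $p_y$ of reward zero and a clause with no antecedents that asserts it. Take one goal, with reward $\frac12+\frac1{2\sqrt T}$. For each $t$, add the clause
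$$\bigwedge_{y\in A_t}p_y\ \to\ \text{goal}.$$
Every proof of the goal asserts all the propositions of some $A_t$. By (6), placing $d^\star(y)$ on the clause asserting $p_y$ achieves $\theta=0$.

Attack $t$ asserts the propositions of $A_t$ and applies the $t$th goal clause. That clause is new and hence undefended. The itemized rewards say nothing about future signs, so the expected cost is again at most $1/2$. The expected excess is at least $\sqrt T/2=\Omega(\sqrt N)$, which proves part 3. ∎
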